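\documentclass[envcountsame,runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\psp}{\textup{PSPACE}}
\newcommand{\ptm}{\textup{P}}
\newcommand{\chk}{\mathrm{check}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\kk}{\mathbf{k}}

\title{Direct Proofs for Short-Ranged\\ Counter Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Direct Proofs for Short-Ranged Counter Reachability Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a counter reachability game, two players move along the edges of a finite
graph, the edges update counters, and one player tries to reach a given
location with given counter values. A decrement at zero may produce $-1$, be
forbidden, or leave the counter at zero. Reichert compared these three
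semantics by reductions to and from games on vector addition systems with
states. We prove his classification directly, for games with updates in
$\{-1,0,1\}$. With one counter, deciding the winner is \psp-complete for every
semantics and every objective value, except for the value zero under the third
semantics, where it is in \ptm. With two counters it is undecidable under each
semantics, for instance with objective $(1,1)$. The proofs need neither
translations between the semantics nor two-way automata. The two upper bounds
come from repeating or deleting rows of a set in which the second player can
keep the play.
\end{abstract}

\section{Introduction}

A counter reachability game takes place on a finite directed graph whose edges
carry vectors of $d$ integers. Each vertex, or location, belongs to one of two
players, Reacher and Opponent. The owner of the current location selects an
outgoing edge, and its vector is added to $d$ counters. Reacher wants to arrive
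at a location $q_f$ with counter vector $x_f$, and the decision problem asks
whether he can force this. All games in this paper are \emph{short-ranged}: a
move changes each counter by at most one.

Reichert~\cite{Rei13} considers three ways of decrementing a counter that is
zero:
\begin{itemize}
\item \emph{$\Z$ semantics}: the counter becomes $-1$.
\item \emph{VASS semantics}: the move is forbidden, as in a vector addition
system with states.
\item \emph{Non-blocking semantics}: the move is allowed and the counter stays
at $0$.
\end{itemize}
His main result concerns dimension one. The problem is \psp-complete under the
$\Z$ semantics, and under the non-blocking semantics with $x_f=1$, but it is in
\ptm\ under the non-blocking semantics with $x_f=0$. He also shows
undecidability in dimension two under the $\Z$ semantics.

The proofs in~\cite{Rei13} use four translations between the semantics and
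three results of Br\'azdil, Jan\v{c}ar and Ku\v{c}era~\cite{BJK10} on the VASS
semantics. One of these results is \psp-completeness in dimension one. It rests
in turn on Serre's polynomial-space emptiness test for two-way alternating
parity automata~\cite{Ser06}, and on the hardness of emptiness for one-letter
alternating automata~\cite{Hol96,JS07}. We assume none of this. Apart from the
definition of a Turing machine, we use only Savitch's theorem and the
undecidability of halting for two-counter machines.

In Section~3, we prove undecidability in dimension two with a single game for
the three semantics. It is a version of the usual simulation of a two-counter
machine in which Opponent may challenge Reacher's moves~\cite{ABO08,BJK10}.

In Section~4, we prove that the problem in dimension one is \psp-complete under
each semantics and for each fixed objective value, apart from the value $0$
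under the non-blocking semantics, for which it is in \ptm. The main
simplification lies in the upper bounds. A win for Opponent is certified by a
set of configurations in which he can keep the play. Cut this set into rows,
one for each counter value. The certificate can be checked three rows at a
time, and the semantics only affects the check at zero. Repeating a block of
rows gives the \psp\ bound, and deleting a row gives the polynomial one.

These arguments have precedents. Vardi~\cite{Var89} certifies that a two-way
automaton rejects a word by a locally consistent sequence of sets of states.
Hofman, Lasota, Mayr and Totzke~\cite{HLMT13} guess a periodic simulation
relation through a sliding window. Jan\v{c}ar, Osi\v{c}ka and
Sawa~\cite{JOS23} solve countdown games row by row, using the fact that the
counter only decreases there. Capping the counter, our last step in the
polynomial case, is familiar from energy games~\cite{BFLMS08}. Our hardness
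construction is that of Jan\v{c}ar and Sawa~\cite{JS07}, phrased as a game as
in~\cite{JOS23}. What we add to it is the observation that it works under all
three semantics at once, as soon as a decrement cannot leave the counter at
the objective value.

\section{Definitions}

A (short-ranged) \emph{game} of dimension $d$ has a finite set $Q$ of
\emph{locations}, each owned by Reacher or by Opponent, and a set
$E\subseteq Q\times\{-1,0,1\}^d\times Q$ of \emph{edges}. Let $D=\Z$ under the
$\Z$ semantics and $D=\N=\{0,1,\dots\}$ under the other two. A
\emph{configuration} is an element of $Q\times D^d$, and it belongs to the
owner of its location. If $x+v\in D^d$, then an edge $(p,v,q)$ leads from
$(p,x)$ to the \emph{successor} $(q,x+v)$. Otherwise, the edge is disabled
under the VASS semantics, and it leads to $(q,\max(0,x+v))$ under the
non-blocking semantics, the maximum being taken componentwise.

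A play starts at an initial configuration $(q_0,x_0)$, and the owner of the
current configuration picks a successor. Reacher wins as soon as the play
visits the \emph{objective} $(q_f,x_f)$. Until then, a player who cannot move
loses. Opponent wins if the play goes on forever. A configuration is
\emph{winning} if Reacher has a strategy that wins every play from it, and
\emph{losing} otherwise. The \emph{decision problem} is to determine whether
$(q_0,x_0)$ is winning, where $x_0$ and $x_f$ are written in binary.

One may prefer, as in~\cite{BJK10}, that Reacher lose every blocked play. It
then suffices to make each blocked configuration its own successor, and all
proofs below remain valid.

A set $S$ of configurations \emph{supports} a configuration of Reacher if it
contains all its successors, and a configuration of Opponent if it contains at
least one of them. A \emph{trap} is a set that avoids the objective and
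supports each of its own elements. The following standard fact holds for
reachability games on any graph.

\begin{lemma}\label{lem:trap}
The losing configurations form a trap, which contains every other trap.
\end{lemma}

\begin{proof}
Inside a trap, Opponent always has a move that stays inside, and Reacher has no
move that leaves. Hence all elements of a trap are losing. Conversely, consider
a configuration that the losing set does not support. Either it belongs to
Reacher and has a winning successor, or it belongs to Opponent and has only
winning successors. In both cases it is winning. The objective is winning too,
so the losing set is a trap.\qed
\end{proof}

We call every value $k\in D$ \emph{regular}, with the single exception of $k=0$
under the non-blocking semantics. Both lower bounds rest on the following
immediate property of a regular value $k$.
\begin{itemize}
\item[$(*)$] If all components of $x+v$ are at least $k$, then an edge labelled
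$v$ is enabled at $x$ and produces $x+v$. An edge that decrements a counter of
value $k$ either is disabled or takes this counter strictly below $k$.
\end{itemize}

\section{Games in dimension two or more}

Reacher announces the steps of a two-counter machine. After each step, Opponent
may send the play to a location from which Reacher wins exactly if the step was
correct.

\begin{theorem}\label{thm:two}
Fix a semantics and a regular value $k$. The decision problem is undecidable
for short-ranged games of dimension two with $x_f=(k,k)$.
\end{theorem}

\begin{proof}
In a two-counter machine, each state $p$ other than the state halt has one
instruction. It is either ``increment counter $i$ and go to $q$'', or ``if
counter $i$ is zero then go to $q$, else decrement it and go to $q'$''. It is
undecidable whether such a machine halts when started in its initial state
$q_0$ with both counters at zero~\cite{Min67}.

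Let $e_1,e_2$ be the unit vectors, and let $K_I=\sum_{i\in I}\N e_i$ for
nonempty $I\subseteq\{1,2\}$. We represent an instruction of the first kind by
the \emph{transition} $(p,e_i,\{1,2\},q)$, and one of the second kind by the
transitions $(p,0,\{3-i\},q)$ and $(p,-e_i,\{1,2\},q')$. In state $p$ with
counters $y\in\N^2$, exactly one transition $(p,v,I,q)$ satisfies
$y+v\in K_I$. It is the one the machine takes, and we call it \emph{correct}.

Opponent owns one location for each transition. Reacher owns the states of the
machine, three locations $\chk_I$, and $q_f$. The edges are:
\begin{itemize}
\item $(p,v,\tau)$, $(\tau,0,q)$ and $(\tau,0,\chk_I)$ for each transition
$\tau=(p,v,I,q)$;
\item $(\chk_I,-e_i,\chk_I)$ for $i\in I$, and $(\chk_I,0,q_f)$;
\item $(\mathrm{halt},0,\chk_{\{1,2\}})$.
\end{itemize}
Write $\kk=(k,k)$ and start at $(q_0,\kk)$. The machine counters $y$ are stored
as $\kk+y$. From $\chk_I$, no counter can increase and only those in $I$ can
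decrease. Thus $(\chk_I,x)$ is winning if, and only if, $x\in\kk+K_I$.
By~$(*)$, the correct transition is simulated exactly and ends in this set,
while an incorrect one is disabled or ends outside it.

If the machine halts, Reacher takes correct transitions until the play enters a
check location, and wins from there. If it does not halt, Opponent waits for
the first incorrect transition and then moves to its check location. He wins
whether or not such a transition occurs.\qed
\end{proof}

Adding unused counters gives the same result in every higher dimension.

\section{Games in dimension one}

Let $n=|Q|$. The \emph{row} at level $x$ of a set $S$ of configurations is
$S_x=\{q\mid (q,x)\in S\}$. We say that $S$ is \emph{closed at level $x$} if it
supports all its elements with counter value $x$. So a trap is a set that
avoids the objective and is closed at every level. A move changes the level by
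at most one, and at a nonzero level every edge is enabled and adds its label.
This gives the fact behind both upper bounds.
\begin{itemize}
\item[$(**)$] Being closed at level $x$ is a condition on the triple
$(S_{x-1},S_x,S_{x+1})$, which can be tested in polynomial time. It is the same
condition for all $x\in D\setminus\{0\}$.
\end{itemize}

\subsection{Upper bound for the three semantics}

A set that is closed at sufficiently many levels must repeat a pair of
consecutive rows. It can then be continued periodically into a trap.

\begin{theorem}\label{thm:upper}
Under each semantics, the decision problem for short-ranged games of dimension
one is in \psp, even when $x_f$ is part of the input.
\end{theorem}

\begin{proof}
Let $b=\max(|x_0|,|x_f|)$ and $N=b+4^n$. We claim that $(q_0,x_0)$ is losing
if, and only if, some set $S$ contains $(q_0,x_0)$, avoids $(q_f,x_f)$, and is
closed at all levels $x\in D$ with $|x|\le N$.

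If $(q_0,x_0)$ is losing, the losing set is such a set by
Lemma~\ref{lem:trap}. Conversely, let $S$ be such a set. Among the $4^n+1$
pairs $(S_x,S_{x+1})$ with $b\le x\le N$, two are equal, say those at $i$ and
at $j=i+\ell$ with $\ell>0$. For $x=j+2,j+3,\dots$ in turn, replace $S_x$ by
$S_{x-\ell}$. Now $S_x=S_{x-\ell}$ for all $x\ge j$. The triples at levels up
to $j$ have not changed, and the triple at a level $x>j$ equals the triple at
level $x-\ell>i\ge0$. By~$(**)$ and induction on $x$, the new set is closed at
all levels above $j$ as well. If $D=\Z$, we treat the negative levels
symmetrically, using the pairs $(S_{-x},S_{-x-1})$ with $b\le x\le N$; this
does not affect the triples at nonnegative levels. No row between $-b$ and $b$
has changed. We have thus obtained a trap that contains $(q_0,x_0)$, and the
claim follows from Lemma~\ref{lem:trap}.

To look for $S$, guess its rows for $x\in D$, $|x|\le N+1$, in increasing order
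of $x$. Keep only the last three rows and the current level in binary, and
check the conditions of the claim along the way. This takes polynomial space.
Nondeterministic polynomial space equals \psp\ by Savitch's
theorem~\cite{Sav70}, and \psp\ is closed under complement.\qed
\end{proof}

\subsection{Lower bound for the three semantics}

Following~\cite{JS07}, we store a time in the counter, and a claim about one
tape cell of a Turing machine in the location. Reacher justifies a claim by
three claims about the previous time, and Opponent chooses which of them to
dispute.

\begin{theorem}\label{thm:complete}
Fix a semantics and a regular value $k$. The decision problem is \psp-complete
for short-ranged games of dimension one with $x_f=k$.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness, take a language in \psp\
and a deterministic one-tape machine for it. On input $w$, the machine stays
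within cells $0,\dots,m-1$, where $m\ge3$ is polynomial in $|w|$. We may assume
that it accepts by stopping in a dedicated state on cell $0$, with this cell
blank. After it stops, its configuration is repeated forever.

Let $c_t(i)\in\Gamma$ be the content of cell $i$ at time $t$, including the
state if the head is there. We read cell numbers modulo $m$, which is harmless
because the head never crosses the ends of the tape. There are a function
$f\colon\Gamma^3\to\Gamma$ and a symbol $\acc\in\Gamma$, depending only on the
machine, such that
\[
c_{t+1}(i)=f\bigl(c_t(i-1),c_t(i),c_t(i+1)\bigr),
\]
and $w$ is accepted if, and only if, $c_t(0)=\acc$ for some $t$.

Below, $i$ ranges over the cells and $a,a_{-1},a_0,a_1$ range over $\Gamma$.
Reacher owns $q_0$, $q_f$ and the locations $[i,a]$. Opponent owns the
locations $[i,a_{-1},a_0,a_1]$. The edges are:
\begin{itemize}
\item $(q_0,1,q_0)$ and $(q_0,0,[0,\acc])$;
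\item $([i,a],-1,[i,a_{-1},a_0,a_1])$ whenever $f(a_{-1},a_0,a_1)=a$;
\item $([i,a_{-1},a_0,a_1],0,[i+j,a_j])$ for $j\in\{-1,0,1\}$;
\item $([i,c_0(i)],0,q_f)$.
\end{itemize}
This game is built in polynomial time. We show by induction on $t\ge0$ that
\[
([i,a],k+t)\text{ is winning}\quad\Longleftrightarrow\quad a=c_t(i).
\]

Let $t=0$. By~$(*)$, a decrement is disabled or takes the counter below $k$,
and no increment can follow it. So Reacher can only win by the edge to $q_f$,
which exists exactly if $a=c_0(i)$.

Let $t>0$. Moving to $q_f$ now loses. Hence Reacher wins exactly if there is a
triple with $f(a_{-1},a_0,a_1)=a$ such that the three configurations
$([i+j,a_j],k+t-1)$ are winning. By induction, the latter means that
$a_j=c_{t-1}(i+j)$ for all $j$. Such a triple exists exactly if $a=c_t(i)$.

To win from $(q_0,k)$, Reacher has to leave $q_0$, and he can do so to
$([0,\acc],k+t)$ for the $t\ge0$ of his choice. Therefore $(q_0,k)$ is winning
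if, and only if, $w$ is accepted.\qed
\end{proof}

\subsection{The value zero under the non-blocking semantics}

Fix a game with the non-blocking semantics and objective $(q_f,0)$, and let $L$
be its losing set. We show that the rows of $L$ increase, and that they stop
changing once two consecutive ones agree. The counter can then be capped at
$n$.

For $c\in\N\cup\{\infty\}$, let $G_c$ be the game on the counter values
$x\in\N$, $x\le c$, in which an edge labelled $v$ changes $x$ into
$\min(c,\max(0,x+v))$. The original game is $G_\infty$.

\begin{lemma}\label{lem:mono}
If $(q,x)$ is losing in $G_c$ and $y\ge x$, then $(q,y)\in L$.
\end{lemma}

\begin{proof}
Opponent plays from $(q,y)$ in $G_\infty$ as he would from $(q,x)$ in $G_c$,
where he stays in the losing set by Lemma~\ref{lem:trap}. No edge is ever
disabled, so the two plays can use the same edges. The counter in $G_\infty$
is always at least the counter in $G_c$, and is therefore positive at every
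visit to $q_f$.\qed
\end{proof}

\begin{theorem}\label{thm:zero}
Under the non-blocking semantics, the decision problem is in \ptm\ for
short-ranged games of dimension one with $x_f=0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:mono} with $c=\infty$ gives
$L_0\subseteq L_1\subseteq\dots\subseteq Q$. Hence $L_h=L_{h+1}$ for some
$h\le n$. Delete one of these two rows, that is, put
\[
S_x=L_x\quad\text{for }x\le h,\qquad S_x=L_{x+1}\quad\text{for }x\ge h.
\]
The set $S$ is closed at each level $x\le h$, because $S_x=L_x$ and
$S\supseteq L$. It is closed at each level $x>h$ by~$(**)$, because its triple
there is the triple of $L$ at level $x+1$. As $S_0=L_0$, it avoids the
objective. So $S$ is a trap, and $S\subseteq L$ by Lemma~\ref{lem:trap}. This
says that $L_{x+1}\subseteq L_x$ for all $x\ge h$. Consequently $L_x=L_n$ for
all $x\ge n$.

On levels $0,\dots,n$, the game $G_n$ differs from $G_\infty$ only in that
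moves to level $n+1$ are redirected to level $n$. Since $L_{n+1}=L_n$, the rows
$L_0,\dots,L_n$ form a trap in $G_n$. By Lemma~\ref{lem:mono}, this trap
contains every losing configuration of $G_n$. Thus $(q_0,x_0)$ is losing if,
and only if, $(q_0,\min(x_0,n))$ is losing in $G_n$.

The game $G_n$ has $n(n+1)$ configurations. We find its largest trap in
polynomial time by removing the objective and then removing unsupported
configurations as long as there are any.\qed
\end{proof}

\section{Conclusion}

Theorems~\ref{thm:two}, \ref{thm:complete} and~\ref{thm:zero} contain the
classification of short-ranged games in~\cite{Rei13}, together with the
\psp-completeness result for the VASS semantics on which it relied. The proofs
also show why one case is easier. The lower bound needs a decrement at the
objective value to be impossible or fatal. This fails only for the value zero
under the non-blocking semantics, where the rows of the losing set form an
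increasing chain that stabilizes by level $|Q|$.

We have not treated updates written in binary. Under the $\Z$ and VASS
semantics, that problem is now known to be EXPSPACE-complete in dimension
one~\cite{Hun15,JOS23}.

\end{document}
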